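# The Value of Random Waiting in Energy-Harvesting Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the energy-harvesting SGD of Güler and Yener, a user stores each unit of energy for a random time before spending it. We determine what this waiting is worth when energy arrivals are periodic. Without waiting, the worst-case error floor is governed by the greatest common divisors of the periods. For $N$ users with equal periods and equal dataset sizes, waiting lowers the floor by a factor $\Theta(N)$. For distinct periods and small learning rates, the largest possible factor is only $\Theta((\log\log N)^2)$, and it is $\Theta(\log\log N)$ when the datasets have equal size. We also obtain a deterministic, data-independent order for incremental gradient descent whose squared error after $K$ epochs is $\tilde O(1/(NK^2)+1/K^3)$. This improves on the $1/K^2$ rate of the cyclic order, and we prove a matching lower bound.

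## I. Introduction

Devices powered by ambient energy can take part in training only occasionally, and some more often than others. Güler and Yener [1] handle this with two mechanisms. A user multiplies its gradient by the time between its energy arrivals, and it sends that gradient at a uniformly random instant between the two arrivals. The first mechanism is free. The second requires the device to store energy and to draw random numbers. The energy-agnostic benchmarks in [1] use neither, so they do not isolate the contribution of the second.

In this paper, we keep the scaling and ask what is lost by removing the waiting. Users with the same period can remain in a harmful arrangement forever. Users with different periods drift past one another, but common divisors keep them correlated. We show that this remaining correlation costs at most a doubly logarithmic factor, and that the factor is attained.

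Periodic participation has been analyzed in federated learning through a common cycle over which participation balances [2], [3], [4]. For general periods, an exactly balanced cycle can be exponentially long. The closest method is that of [5], which rescales asynchronous updates to offset unequal computation times and is analyzed for periods that divide one another. Our bounds hold for arbitrary periods and phases, and involve only pairs of periods.

A second related line of work concerns the order in which a finite sum is processed. For smooth strongly convex losses, the cyclic order has error of order $1/K^2$ after $K$ epochs, and random reshuffling has error of order $1/(NK^2)$, up to logarithms [6], [7], [8]. Faster orders are known for quadratics [9], or when the order is computed from the gradients [10]. We know of no earlier deterministic, data-independent order shown to improve on the cyclic rate over the whole class.

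Our analysis starts from the shifted iterates of [6]. These reduce the error to the scheduling imbalance seen *at transmission times*, which is a correlation among three users. The main step bounds it by correlations among two users, using a level-crossing argument in the spirit of queueing theory [11]. The resulting GCD sum is of the type studied by Gál [12] and by Lewko and Radziwiłł [13]. Equal dataset sizes lead to a different extremal problem, which we solve with its sharp constant.

## II. System Model

### A. Training Setup

There are $N$ users with weights $p_i>0$, where $\sum_i p_i=1$. The goal is to find the minimizer $w^*$ of
$$F(w)=\sum_{i=1}^N p_iF_i(w).$$
Each local loss $F_i$ is $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$ and $g_i=\nabla F_i(w^*)$, so that $\sum_i p_ig_i=0$.

For a learning rate $\eta$, let $W=\lceil 1/(\eta\mu)\rceil$. We measure the error of the iterates $w_t$ by
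$$\mathcal E_T=\frac1W\sum_{t=T}^{T+W-1}\mathbb E\|w_t-w^*\|^2 .$$
By convexity, this also bounds the squared error of the average of these iterates. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### B. Energy Harvesting Profile of the Users

User $i$ receives the energy for one gradient at every slot $t\equiv\phi_i \pmod{T_i}$. The period $T_i$ is a positive integer and the phase $\phi_i$ is arbitrary. Arrivals and schedules are defined for all $t\in\mathbb Z$, and training uses the slots $t\ge0$. Let
$$\tau=\max_i T_i,\qquad \Lambda=\max_{i,j}\operatorname{lcm}(T_i,T_j)\le\tau^2,$$
and assume $\tau\ge2$. For a set $C$ of users, define
$$\Gamma(C)=\sum_{i,j\in C}p_ip_j\big(\gcd(T_i,T_j)^2-1\big).$$
We write $\Gamma=\Gamma(\{1,\dots,N\})$. Its diagonal part is
$$\Delta=\sum_i p_i^2(T_i^2-1).$$

**Main Problem.** *By how much can random waiting reduce the worst-case training error, compared with spending each unit of energy as soon as it arrives?*

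## III. Energy Harvesting Distributed SGD

Let $a_i(t)=T_i$ if user $i$ transmits in slot $t$, and $a_i(t)=0$ otherwise. Under both schemes below, the server performs
$$w_{t+1}=w_t-\eta\sum_i p_ia_i(t)\big(\nabla F_i(w_t)+\xi_i^t\big),\tag{1}$$
where $\xi_i^t$ is the gradient noise. The *lead* $s_i(t)$ records how far user $i$ is ahead of a user that contributes weight one in every slot:
$$s_i(t+1)=s_i(t)+a_i(t)-1 .\tag{2}$$
This determines $s_i$ up to a constant, which we fix separately for each scheme.

### A. Distributed SGD with Random Waiting

This is Algorithm 1 of [1]. After an arrival at time $t$, the user draws $J$ uniformly from $\{0,\dots,T_i-1\}$ and transmits at time $t+J$. All draws are independent. We set $s_i=0$ at the arrival times.

### B. Distributed SGD with Immediate Transmission

The user transmits in the slot in which the energy arrives. This is the best-effort rule that [1] uses for stochastic arrivals, applied to periodic ones. The lead is a sawtooth, which we normalize to have mean zero over a period.

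For both schemes, $|s_i(t)|\le T_i-1$. Define
$$A_t=\sum_i p_ia_i(t),\qquad S_t=\sum_i p_is_i(t)g_i .$$
For every interval $I$ of slots, (2) gives
$$A_t\le\tau,\qquad \Big|\sum_{t\in I}A_t-|I|\Big|\le2\tau,\qquad S_{t+1}-S_t=\sum_i p_ia_i(t)g_i .\tag{3}$$

## IV. Convergence Analysis

Throughout this section, $\eta\le1/(L\tau)$. Hence $\kappa\tau\le W\le 2/(\eta\mu)$.

**Assumption 1** (Bounded variance). Given the schedule and the past, the noises $\xi_i^t$ are independent across users, have mean zero, and have second moments at most $\sigma^2$.

**Assumption 2** (Bounded heterogeneity). $\|g_i\|\le G$ for all $i$.

We use the following published results, with the notation $e(x)=e^{2\pi\sqrt{-1}\,x}$.

- **Large sieve** [14]. If the frequencies $\omega$ are at least $1/\Lambda$ apart modulo one, then $\sum_{t\in I}|\sum_\omega b_\omega e(\omega t)|^2\le(|I|+\Lambda)\sum_\omega|b_\omega|^2$ for every interval $I$.
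- **The $\pi/2$ theorem** [15]. If $B$ is positive semidefinite and $\|v_i\|\le1$, then $\sum_{i,j}B_{ij}\langle v_i,v_j\rangle\le\frac\pi2\max_{c\in\{\pm1\}^N}c^\top Bc$.
- **GCD sums.** For $N\ge3$ distinct positive integers $n_i$ and real $c_i$, we have $\sum_{i,j}c_ic_j\gcd(n_i,n_j)^2/(n_in_j)\lesssim(\log\log N)^2\sum_ic_i^2$ [13]. Suitable integers attain this order with all $c_i=1$ [12].
- **Smooth numbers** [16, Ch. III.5]. An integer is $y$-smooth if it has no prime factor above $y$. Let $\Psi(x,y)$ count these integers up to $x$. For fixed $u>0$, the ratio $\Psi(y^u,y)/y^u$ tends to Dickman's function $\rho(u)$ as $y\to\infty$. It is $\lesssim e^{-u/2}$ for all $y\ge2$ and $u\ge0$.

### A. Upper Bound

Set
$$M=\begin{cases}\Delta&\text{for random waiting,}\\ (1+\eta\mu\Lambda)\,\Gamma&\text{for immediate transmission.}\end{cases}$$

**Lemma 1** (Leads at typical times). For every interval $I$ of $W$ slots and all real $c_i$ with $|c_i|\le1$,
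$$\sum_{t\in I}\mathbb E\Big(\sum_i p_ic_is_i(t)\Big)^2\le WM .$$

*Proof.* Under random waiting, the lead $j$ slots after an arrival is $T_iB-j$, where $B$ is Bernoulli with mean $j/T_i$. It has mean zero and variance $j(T_i-j)\le T_i^2-1$. Independence across users gives the claim.

For immediate transmission, let $\Omega_i=\{k/T_i:1\le k<T_i\}$. Then $a_i(t)-1=\sum_{\omega\in\Omega_i}e(\omega(t-\phi_i))$, and therefore
$$s_i(t)=\sum_{\omega\in\Omega_i}\frac{e(\omega(t-\phi_i))}{e(\omega)-1}.$$
If $d=\gcd(T_i,T_j)$, then $\Omega_i\cap\Omega_j=\{k/d:1\le k<d\}$. Moreover,
$$\sum_{k=1}^{d-1}\frac1{4\sin^2(\pi k/d)}=\frac{d^2-1}{12}.$$
Thus, for any set $C$ of users,
$$\sum_{i\in C}p_ic_is_i(t)=\sum_\omega b_\omega e(\omega t),\qquad \sum_\omega|b_\omega|^2\le\frac{\Gamma(C)}{12}.\tag{4}$$
Distinct frequencies are at least $1/\Lambda$ apart modulo one. The large sieve and $1/W\le\eta\mu$ complete the proof. ∎

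Equality holds in (4) when all $c_i=1$ and the users of $C$ share a phase. This is a discrete form of Franel's classical integral. By the triangle inequality, it also shows that $\sqrt{\Gamma(\cdot)}$ is subadditive over disjoint sets.

**Lemma 2** (Leads at transmission times). For every interval $I$ of $W$ slots,
$$\sum_{t\in I}\mathbb E\big[(1+A_t)\|S_t\|^2\big]\lesssim WG^2M .$$

*Proof.* First take scalars $y_i\in[1,2]$ and put $Y_t=\sum_ip_iy_is_i(t)$. By (2), $A_t\le Y_{t+1}-Y_t+2$. The quantity $Q_t=Y_t^2+Y_tY_{t+1}+Y_{t+1}^2$ satisfies
$$\tfrac34Y_t^2\le Q_t\le\tfrac32(Y_t^2+Y_{t+1}^2).$$
Multiplying the inequality for $A_t$ by $Q_t$ gives
$$\tfrac34A_tY_t^2\le Y_{t+1}^3-Y_t^3+3(Y_t^2+Y_{t+1}^2).\tag{5}$$

Let $I^-$ and $I^+$ be the intervals of $W$ slots just before and just after $I$. Sum (5) over $t_0\le t<t_1$, where $t_0\in I^-$ and $t_1\in I^+$. The cubes telescope. Since $|Y_t|\le2\tau\le2W$, they contribute at most $2W(Y_{t_0}^2+Y_{t_1}^2)$. Averaging over $t_0$ and $t_1$ yields
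$$\tfrac34\sum_{t\in I}A_tY_t^2\le8\sum_{t\in I^-\cup I\cup I^+}Y_t^2 .$$
By Lemma 1, the right side has expectation $\lesssim WM$.

Every sign vector $c$ is the difference of the vectors $(3+c)/2$ and $(3-c)/2$, which lie in $[1,2]^N$. Hence the positive semidefinite matrix
$$B_{ij}=\sum_{t\in I}\mathbb E[(1+A_t)p_ip_js_i(t)s_j(t)]$$
satisfies $c^\top Bc\lesssim WM$. Apply the $\pi/2$ theorem with $v_i=g_i/G$. ∎

**Theorem 1.** For both schemes, all phases and all $T\ge0$,
$$\mathcal E_T\lesssim e^{-\eta\mu T}\Big(\|w_0-w^*\|^2+\frac{G^2}{L^2}\Big)+\kappa\eta^2G^2M+\frac{\eta\sigma^2}{\mu}\sum_ip_i^2T_i .$$

**Remark 1.** The noise term is the same for both schemes. With exact gradients, the floor is quadratic in $\eta$. The floor in [1] is linear in $\eta$ and is stated for a wider range of learning rates. The proof in [1] treats the aggregate gradient as unbiased given the current model. That property can fail, because the model reveals whether a user has already transmitted in its current period, and we do not use it.

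*Proof.* Following [6], put $v_t=w_t-w^*$ and $u_t=v_t+\eta S_t$. Define
$$f_t(v)=\sum_ip_ia_i(t)\big[F_i(w^*+v)-F_i(w^*)-\langle g_i,v\rangle\big].$$
This function is $\mu A_t$-strongly convex and $LA_t$-smooth, and its minimum is $f_t(0)=0$. By (1) and (3),
$$u_{t+1}=u_t-\eta\nabla f_t(v_t)-\eta\sum_ip_ia_i(t)\xi_i^t .$$
Strong convexity and smoothness give
$$\langle\nabla f_t(v_t),u_t\rangle\ge f_t(v_t)-f_t(-\eta S_t)+\tfrac{\mu A_t}2\|u_t\|^2,$$
$$\|\nabla f_t(v_t)\|^2\le2LA_tf_t(v_t),\qquad f_t(-\eta S_t)\le\tfrac{LA_t}2\eta^2\|S_t\|^2 .$$
Let $\mathbb E'$ denote expectation given the schedule. Since $\eta LA_t\le1$,
$$\mathbb E'\|u_{t+1}\|^2\le(1-\eta\mu A_t)\,\mathbb E'\|u_t\|^2+\eta^3LA_t\|S_t\|^2+\eta^2\sigma^2\sum_ip_i^2a_i(t)^2 .$$

By (3), a product of $n$ consecutive contraction factors is at most $e^{2-\eta\mu n}$. Unroll the recursion and split the past into intervals of $W$ slots. The $k$-th most recent interval has weight $\lesssim e^{-k}$.

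On each interval, the second term has expected sum $\lesssim\eta^3LWG^2M\lesssim\kappa\eta^2G^2M$, by Lemma 2. Also $\sum_ta_i(t)^2\le3WT_i$ there, which bounds the third term. Since $\eta\|S_0\|\le G/L$, the claimed bound holds for $\mathbb E\|u_t\|^2$ at every $t\ge T$.

Finally, $\|v_t\|^2\le2\|u_t\|^2+2\eta^2\|S_t\|^2$, and Lemma 2 bounds the average of the last term. ∎

### B. Lower Bound

Lower bounds for reshuffling use non-quadratic losses to turn fluctuations into bias [8], [17]. The next lemma does so for an arbitrary schedule. Consider any recursion
$$w_{t+1}=w_t-\sum_i\gamma_{i,t}\nabla F_i(w_t),\qquad\gamma_{i,t}\ge0,\qquad\gamma_t:=\sum_i\gamma_{i,t}\le1/L .\tag{6}$$
The *length* of an interval $I$ is $\ell(I)=\sum_{t\in I}\gamma_t$. For $t\le t'$, let
$$R_{t,t'}=R_{t',t}=\Big\|\sum_{t\le u<t'}\sum_i\gamma_{i,u}g_i\Big\| .$$

**Lemma 3** (Fluctuations cause bias). Let $\kappa\ge2$, $r>0$ and $\Phi(a)=a^2/(a+4r)$. Let $h_i\in\mathbb R^k$ satisfy $\sum_ip_ih_i=0$. There are $\mu$-strongly convex, $L$-smooth losses on $\mathbb R^k\times\mathbb R$, with $w^*=0$ and $g_i=(h_i,0)$, for which the following holds.

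Let $w_t=(x_t,z_t)$ obey (6), with $z_0\ge0$. Let $[t_0,t_1)$ have length at most $8/\mu$, where $t_0\ge0$. Let $\mathcal B$ be a family of disjoint subintervals of it, called blocks, with lengths in $(0,4/L]$. Then
$$z_{t_1}\gtrsim\max\{z_{t_0},\min(r,Z)\},\qquad Z=L\sum_{I\in\mathcal B}\frac1{\ell(I)}\sum_{t,t'\in I}\gamma_t\gamma_{t'}\Phi(R_{t,t'}).$$

*Proof.* For $w=(x,z)$, put $v=(x,z+r)$. Let $n(v)=\|v\|$ if $\|v\|\ge r$, and $n(v)=(\|v\|^2+r^2)/(2r)$ otherwise. Define
$$\psi(w)=n(v)-z-r,\qquad F_i(w)=\frac\mu2\|w\|^2+\frac L{28}(r+\psi(w))^2+\langle h_i,x\rangle .$$
The function $\psi$ is convex and nonnegative, has a Lipschitz gradient, and vanishes at $0$. With $m=\max(r,\|v\|)$, we have $\|\nabla\psi\|\le2$ and $r+\psi\le3m$. Off the sphere $\|v\|=r$, we also have $\|\nabla^2\psi\|\le1/m$. So $\frac12(r+\psi)^2$ is convex and $7$-smooth, and the losses have the stated properties.

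For $z\ge0$ we have $\|v\|=r+\psi+z$. Put $\beta=\frac L{14}(r+\psi)/\|v\|$, which lies in $[0,L/14]$. The updates are
$$z_{t+1}=(1-\mu\gamma_t)z_t+\gamma_t\beta_t\psi(w_t),$$
$$x_{t+1}=x_t-\gamma_t(\mu+\beta_t)x_t-\sum_i\gamma_{i,t}h_i .$$
In particular, $z_t$ stays nonnegative. As $\mu\gamma_t\le\frac12$, any product of the factors $1-\mu\gamma_t$ within $[t_0,t_1)$ is at least $e^{-16}$. This gives $z_{t_1}\gtrsim z_{t_0}$. It also gives $z_{t_1}\gtrsim r$ if $z_t>r$ anywhere in that interval.

Otherwise $\beta_t\ge L/28$ throughout, and
$$\psi(w_t)=\frac{\|x_t\|^2}{\|v_t\|+z_t+r}\ge\Phi(\|x_t\|).$$
Hence $z_{t_1}\gtrsim L\sum_{I\in\mathcal B}\sum_{t\in I}\gamma_t\Phi(\|x_t\|)$.

Let $\bar x_I$ be the $\gamma$-weighted mean of $\|x_t\|$ over a block $I$. For $t,t'\in I$, the update for $x$ gives
$$R_{t,t'}\le\|x_t\|+\|x_{t'}\|+4\bar x_I .$$
The function $\Phi$ is convex and increasing, and $\Phi(6a)\le36\Phi(a)$. Jensen's inequality therefore gives
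$$\frac1{\ell(I)}\sum_{t,t'\in I}\gamma_t\gamma_{t'}\Phi(R_{t,t'})\le36\sum_{t\in I}\gamma_t\Phi(\|x_t\|).$$
Summing over the blocks gives $z_{t_1}\gtrsim Z$. ∎

For a partition $\mathcal C$ of the users, put
$$H=\sum_{C\in\mathcal C}\Gamma(C),\qquad b=\max_{C\in\mathcal C}\sum_{i\in C}p_i(T_i-1).$$
Call $\mathcal C$ *admissible* if $b^2\le\kappa H$. The partition into singletons has $H=\Delta$ and $b^2\le H$, so it is always admissible. The partition with one class has $H=\Gamma$. It is admissible when $\kappa\ge N$, by Cauchy–Schwarz.

**Theorem 2.** Let $\kappa\ge2$, $\max_ip_i\le1/8$, $T\ge W$, $\sigma=0$ and $w_0=w^*$.

(a) Under random waiting with any phases, there are losses on $\mathbb R^2$ satisfying Assumption 2 with $\mathcal E_T\gtrsim\kappa\eta^2G^2\Delta$.

(b) Under immediate transmission, for every admissible partition, there are such losses and phases with $\mathcal E_T\gtrsim\kappa\eta^2G^2H$.

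**Remark 2.** The proof pushes all of $w_T,\dots,w_{T+W-1}$ in the same direction. Averaging them does not remove the error.

*Proof.* In case (a), let $\mathcal C$ consist of singletons, so that $H=\Delta$.

*The instance.* Split the users greedily into four groups $U_1,\dots,U_4$ with total weights $P_1,\dots,P_4\ge1/8$. Call the sets $C\cap U_k$ *pieces*. Subadditivity gives $\Gamma(C)\le4\sum_k\Gamma(C\cap U_k)$. After relabeling the groups, we may thus assume
$$\sum_C\Gamma(C\cap U_1)\ge H/16 .$$
The sum of $\Gamma$ over all pieces is at most $H$, since every term of $\Gamma$ is nonnegative.

Set $h_i=GP_2$ on $U_1$, $h_i=-GP_1$ on $U_2$, and $h_i=0$ elsewhere. Use the losses of Lemma 3 with $r=\eta G\sqrt{\kappa H}$. Here $\gamma_t=\eta A_t$ and $R_{t,t'}=\eta\|S_t-S_{t'}\|$.

In case (b), give the users of each piece a common phase, uniform modulo $\prod_iT_i$ and independent across pieces. In both cases the pieces are then independent, with $\mathbb Ea_i(t)=1$ and $\mathbb Es_i(t)=0$.

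Let $\mathcal B$ consist of $\lfloor W/(2\tau)\rfloor\ge W/(4\tau)$ disjoint blocks of $2\tau$ slots in $[T-W,T)$. By (3), each has length at most $4\eta\tau\le4/L$. Lemma 3 applies with $t_0=T-W$ and every $t_1\in[T,T+W)$.

*Moments.* Choose a block uniformly, and choose $t,t'$ independently and uniformly in it. We claim that every piece $P$ satisfies
$$\mathbb E\Big(\sum_{i\in P}p_i\big(s_i(t)-s_i(t')\big)\Big)^2\asymp\Gamma(P),\tag{7}$$
and that the upper bound also holds for fixed $t,t'$. The upper bound follows from the variance computations in Lemma 1.

For the lower bound in case (b), (4) shows that the left side equals $2\sum_\omega|b_\omega|^2(1-|K_\omega|^2)$, with $\sum_\omega|b_\omega|^2=\Gamma(P)/12$. Here $K_\omega$ is the mean of $e(\omega t)$ over a block. Each $\omega$ is at least $1/\tau$ from the integers, so $|K_\omega|\le1/4$.

In case (a), the complete periods of user $i$ cover at least a third of each block. For two slots at distance $j$ in the same period, the leads have mean squared difference $j(T_i-j)$. Its average over such pairs is $(T_i^2-1)/6$. For slots in different periods the leads are independent, and the average is twice as large. This proves (7).

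Write $R=R_{t,t'}$. Given $t,t'$, it is the absolute value of a sum of independent centered terms, one for each piece. Each term is bounded by $2\eta Gb$. Hence
$$\mathbb ER^2\asymp\frac{r^2}\kappa,\qquad\mathbb ER^4\lesssim\Big(1+\frac{b^2}H\Big)\frac{r^4}{\kappa^2}.\tag{8}$$
Admissibility and Cauchy–Schwarz give $\mathbb ER^3\lesssim r^3/\kappa$. A second use of Cauchy–Schwarz gives
$$\mathbb E\,\Phi(R)\ge\frac{(\mathbb ER^2)^2}{\mathbb ER^3+4r\,\mathbb ER^2}\gtrsim\frac r\kappa .$$

*Conclusion.* Let $A_t^{(k)}=\sum_{i\in U_k}p_ia_i(t)$. Then
$$Z\ge Z':=\frac{L\eta}{4\tau}\sum_{I\in\mathcal B}\sum_{t,t'\in I}A^{(3)}_tA^{(4)}_{t'}\Phi(R_{t,t'}).$$
The processes $A^{(3)}$, $A^{(4)}$ and $S$ are independent. Therefore
$$\mathbb EZ'=L\eta\tau|\mathcal B|P_3P_4\,\mathbb E\,\Phi(R)\gtrsim r .$$
In case (b), fix phases with $Z'\ge\mathbb EZ'$ and apply Lemma 3.

In case (a), the coefficients of $\Phi$ in $Z'$ always sum to at most $4\kappa$, by (3). Since $b^2\le H$ and $\Phi(a)\le a^2/(4r)$, Cauchy–Schwarz and (8) give
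$$\mathbb EZ'^2\lesssim\kappa^2\,\mathbb E\,\Phi(R)^2\lesssim r^2 .$$
By the Paley–Zygmund inequality, $Z'\gtrsim r$ with probability bounded below by an absolute constant. Lemma 3 completes the proof. ∎

### C. The Gain from Waiting

It remains to compare $\Gamma$ with $\Delta$. For equal weights, the bound of [13] is too large by a factor $\log\log N$.

**Theorem 3.** As $N\to\infty$,
$$\sup_{1\le|\mathcal M|\le N}\frac{\sum_{m,n\in\mathcal M}\gcd(m,n)^2}{\sum_{m\in\mathcal M}m^2}=\Big(\frac{12}{\pi^2}\int_0^\infty\rho(u)^2\,du+o(1)\Big)\log\log N,$$
where $\mathcal M$ ranges over sets of positive integers.

*Proof.* If $m/n=k/l$ in lowest terms, then
$$\gcd(m,n)^2=\frac{mn}{kl}=\frac{\max(m,n)^2}{\max(k,l)^2}.\tag{9}$$
Let $\Sigma(y)$ be the sum of $\max(k,l)^{-2}$ over ordered coprime pairs of $y$-smooth integers. Summing instead over all $y$-smooth pairs gives
$$\Sigma(y)\prod_{q\le y}(1-q^{-2})^{-1}=\int_1^\infty\frac{2\Psi(x,y)^2}{x^3}\,dx,$$
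where $q$ denotes a prime. Substitute $x=y^u$ and use dominated convergence to get
$$\Sigma(y)\sim\frac{12}{\pi^2}\log y\int_0^\infty\rho(u)^2\,du .\tag{10}$$
The same integral shows that pairs with $\max(k,l)>y^{\log y}$ contribute $o(1)$.

*Upper bound.* Write $\mathcal S$ for the numerator. Put $\epsilon=1/\log\log N$ and $y=\lceil8\epsilon^{-2}\log N\rceil$. Given $(k,l)$, the larger of $m,n$ determines the pair. So by (9), pairs with $kl$ being $y$-smooth contribute at most $\Sigma(y)\sum m^2$.

For the other pairs, we use the random Euler product method of [13]. For primes $q\le\max\mathcal M$, let $X(q)$ be independent and uniform on the unit circle, and extend $X$ completely multiplicatively. Using these primes only, define
$$\zeta_X=\prod_q\Big(1-\frac{X(q)}q\Big)^{-1},\qquad V=\sum_{q>y}\frac{X(q)}q,\qquad D=\sum_{m\in\mathcal M}mX(m).$$
The solutions of $am=a'n$ are $(a,a')=(jl,jk)$. Orthogonality therefore gives $\mathbb E|\zeta_XD|^2\le\frac{\pi^2}6\mathcal S$. Similarly,
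$$\mathbb E\big[\operatorname{Re}V\,|\zeta_XD|^2\big]=\sum_{m,n}mn\sum_{q>y,\ qam=a'n}\frac1{qaa'} .$$
If $l$ has a prime factor $q>y$, the choice $qa=l$, $a'=k$ contributes $\gcd(m,n)^2$. By symmetry in $m,n$, the non-smooth pairs contribute at most twice this expectation.

Since $\sum_{q>y}q^{-2}\le1/y$, Hoeffding's inequality gives $\mathbb P(\operatorname{Re}V>\epsilon)\le N^{-4}$. We also have $|D|^2\le N\sum m^2$ and $\mathbb E|V|^2\le1$. Moreover, $\mathbb E|\zeta_X|^8\le\sum_ad_4(a)^2/a^2<\infty$, where $d_4$ is the fourfold divisor function. By Hölder's inequality, the event $\operatorname{Re}V>\epsilon$ contributes $O(\sum m^2)$. Altogether,
$$\mathcal S\le(\Sigma(y)+O(1))\sum m^2+4\epsilon\,\mathcal S .$$
As $\log y\sim\log\log N$, (10) gives the upper bound.

*Lower bound.* Now put $y=\lfloor\log N/(\log\log N)^2\rfloor$. As in [12], take a full set of divisors: let $\mathcal M_0$ consist of the divisors of $\prod_{q\le y}q^{y-1}$. Then $|\mathcal M_0|\le y^y\le N$.

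Let $k,l$ be coprime and $y$-smooth, and write $kl=\prod q^{\nu_q}$. The number of pairs in $\mathcal M_0$ with ratio $k/l$ is
$$\prod_{q\le y}\max(y-\nu_q,0)\ge|\mathcal M_0|\Big(1-\frac{\log_2(kl)}y\Big).$$
This is $(1-o(1))|\mathcal M_0|$ uniformly for $\max(k,l)\le y^{\log y}$.

Integrate the numerator and the denominator for $\mathcal M=\mathcal M_0\cap[1,x]$ against $2x^{-3}dx$ on $[1,\infty)$. The denominator integrates to $|\mathcal M_0|$. By (9), the numerator integrates to
$$\sum_{m,n\in\mathcal M_0}\max(k,l)^{-2}\ge(1-o(1))|\mathcal M_0|\,\Sigma(y).$$
So some $x$ gives a ratio of at least $(1-o(1))\Sigma(y)$, and (10) completes the proof. ∎

Define the *error floor* of a scheme as $\limsup_{T\to\infty}\sup\mathcal E_T$, with $\sigma=0$ and $w_0=w^*$. The supremum is over all phases, dimensions and losses with the given $\mu,L,G$. The *gain* $\Pi$ is the floor of immediate transmission divided by the floor of random waiting.

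**Corollary 1.** Let $\kappa\ge2$, $\max_ip_i\le1/8$ and $\eta\le\min\{1/(L\tau),1/(\mu\Lambda)\}$.

1. We have $1\lesssim\Pi\lesssim\Gamma/\Delta$. If $\kappa\ge N$, then $\Pi\asymp\Gamma/\Delta$.
2. For equal periods and equal weights, $\Pi\asymp N$.
3. For every $\kappa\ge2$ and large $N$, the supremum of $\Pi$ over distinct periods and all allowed weights is $\asymp(\log\log N)^2$. For equal weights, it is $\asymp\log\log N$.

*Proof.* Part 1 combines Theorems 1 and 2. In part 2, $\Gamma=\tau^2-1=N\Delta$, and the partition with one class is admissible.

For the upper bounds in part 3, discard any user of period one, since it affects neither $\Gamma$ nor $\Delta$. Then $\Delta\ge\frac34\sum_ip_i^2T_i^2$. Apply the bound of [13] with $c_i=p_iT_i$, or Theorem 3 if the weights are equal.

For the lower bounds, let $n=\lfloor\sqrt N\rfloor$. Choose a set $\mathcal M$ of at most $n$ integers, and weights $c_m$, with a large ratio
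$$\mathcal R=\frac{\sum_{m,m'}c_mc_{m'}\gcd(m,m')^2}{\sum_mc_m^2m^2}.$$
Gál's theorem gives $\mathcal R\gtrsim(\log\log N)^2$ with $c_m=1/m$. Theorem 3 gives $\mathcal R\gtrsim\log\log N$ with $c_m=1$.

For each $j=1,\dots,n$, form a class of users with periods $(Q+j)m$, $m\in\mathcal M$, and unnormalized weights $c_m$. Add singleton classes with periods $1,2,\dots$ and weight $\min_mc_m$ until there are $N$ users. After normalization, $p_i\le1/n$.

As $Q\to\infty$, the periods become distinct and $H/\Delta\to\mathcal R$. Each of the $n$ main classes carries a share of $\Delta$ tending to $1/n$. Cauchy–Schwarz then gives $b^2\le2\Delta\le\kappa H$ for large $Q$. Apply Theorem 2(b) to immediate transmission and Theorem 1 to random waiting. ∎

## V. Application to Fixed Data Orders

Periods can also be chosen deliberately. Let $p_i=1/N$. A *fixed-order method with $K$ epochs* performs at most $NK$ steps
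$$w_{t+1}=w_t-\gamma_t\nabla F_{i_t}(w_t)$$
and outputs a convex combination $\hat w$ of its iterates. The indices and step sizes are deterministic and are chosen before the losses. We require $0<\gamma_t\le1/L$ and $\frac12\le\gamma_{t+1}/\gamma_t\le2$.

**Theorem 4.** Let $N\ge8$, $\kappa\ge2$ and $K\ge4\kappa\lambda$, where $\lambda=\log(NK^3)$. Consider losses that satisfy Assumption 2, with $\|w_0-w^*\|\le G/\mu$. There is a fixed-order method that always achieves
$$\|\hat w-w^*\|^2\lesssim\frac{\kappa G^2}{\mu^2}\Big(\frac{\lambda^2}{NK^2}+\frac{\lambda^3}{K^3}\Big).$$
Conversely, for every fixed-order method, there is such an instance with
$$\|\hat w-w^*\|^2\gtrsim\frac{\kappa G^2}{\mu^2}\Big(\frac1{NK^2}+\frac1{K^3}\Big).$$

**Remark 3.** Up to logarithms, a fixed order can match the random reshuffling rate of [6] exactly when $K\gtrsim N$. The term $1/K^3$ in the converse also shows that the factor $1+\eta\mu\Lambda$ cannot be dropped from Theorem 1.

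*Proof. Upper bound.* Use immediate transmission with
$$T_i=N(N+i),\qquad\phi_i=i .$$
User $i$ transmits only when $t\equiv i\pmod N$, so no two users share a slot. The step sizes $\eta(N+i)$ are within a factor of two of each other. We have $\tau=2N^2$, $\Lambda\le4N^3$ and
$$\Gamma\le\sum_{m,n\le2N}\gcd(m,n)^2\le\sum_{d\le2N}d^2(2N/d)^2=8N^3 .$$

Run for $KN^2$ slots, so that each user transmits at most $K$ times. Take $\eta=2\lambda/(\mu KN^2)$, which is at most $1/(L\tau)$. Put $T=KN^2-W\ge KN^2/2$ and output the average of $w_T,\dots,w_{T+W-1}$. Theorem 1 gives the claim.

*Lower bound.* Cut the steps into consecutive *segments* of $2\lfloor N/8\rfloor$ steps, the last possibly shorter. There are at most $9K$ segments, and each involves at most $N/4$ users. Put $\alpha=G/(12\sqrt{\min(N,K)})$.

We construct vectors $h_i$ with sum zero and norms at most $G$. For each segment we also give a unit vector $v$ such that $\langle h_i,v\rangle\ge\alpha$ for all users of that segment. Below, the $e_j$ are orthonormal.

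- If $N\le K$, take $h_i=G(e_i-\frac1N\sum_je_j)$. For a segment with user set $U$, take $v=|U|^{-1/2}\sum_{j\in U}e_j$.
- If $K<N$, call a user *heavy* if it is used more than $4K$ times. At most $N/4$ users are heavy. Put $\tilde h_i=e_0$ for heavy users. For the others, let $\tilde h_i$ be the sum of $e_j$ over the segments $j\ge1$ that contain $i$. Obtain $h_i$ by subtracting the mean and multiplying by $G/(4\sqrt K)$. For segment $j$, take $v=(e_0+e_j)/\sqrt2$. This works because $\langle\tilde h_i,e_0+e_j\rangle$ equals one for the users of the segment and has mean at most $\frac12$ over all users.

Use Lemma 3 with $r=\sqrt\kappa\,\alpha/(\mu K)$ and $w_0=(0,G/\mu)$. Let $u_t=\ell([0,t))$. Within a segment, $R_{t,t'}\ge\alpha|u_t-u_{t'}|$. We show that $z_{t_1}\gtrsim r$ for every $t_1$. If $u_{t_1}\le8/\mu$, this follows from $z_0\ge r$.

Otherwise, group the steps into pairs $(2j,2j+1)$, each of length at most $2/L$. Select the most recent complete pairs before $t_1$, with total length in $[1/\mu,2/\mu]$. Within each segment, merge these pairs greedily into blocks of length at most $4/L$. Every block except the last in its segment has length above $2/L$. So there are at most $9K+\kappa\le10K$ blocks.

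Consider a block of length $\ell$. It has at least two steps, so none exceeds $2\ell/3$. Draw two independent uniform points from the union of its intervals $[u_t,u_{t+1})$, and let $t,t'$ be their indices. The mean distance between the points is $\ell/3$. The event $t=t'$ contributes $\sum_t\gamma_t^3/(3\ell^2)\le4\ell/27$ to this mean. If $t\ne t'$, the distance is at most $3|u_t-u_{t'}|$. Hence $\mathbb E|u_t-u_{t'}|\ge\ell/17$.

Applying Jensen's inequality within each block, and then across the blocks, gives
$$Z\ge L\sum_I\ell(I)\,\Phi\Big(\frac{\alpha\ell(I)}{17}\Big)\ge\kappa\,\Phi\Big(\frac\alpha{170\mu K}\Big)\gtrsim r .$$
By Lemma 3, $z_{t_1}\gtrsim r$. The last coordinate of $\hat w$ obeys the same bound, and $r^2$ has the claimed order. ∎

## VI. Conclusion

Random waiting can reduce the error floor by a factor of order $N$ when users share a harvesting period. When the periods are distinct and the learning rate is small, its worst-case benefit is doubly logarithmic in $N$. Distinct periods also give a fixed data order whose rate is optimal up to logarithms.

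Two cases are not fully resolved. For a general given list of periods, we have proved $\Pi\asymp\Gamma/\Delta$ only when $\kappa\ge N$, although the extremal orders hold for every $\kappa\ge2$. Our analysis also does not cover learning rates above $1/(L\tau)$.
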